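# A Short Proof of the Quadratic Approximation of the Privacy-Utility Trade-off under Local Information Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an agent who releases a randomized version $U$ of useful data $Y$ while protecting hidden private data $X$ under Local Information Privacy (LIP) with leakage $\epsilon$. For an invertible leakage matrix and small $\epsilon$, Zamani, Sadeghi and Skoglund approximated the largest value of $I(U;Y)$ by a quadratic program, which they bounded using a principal singular vector. They developed two approaches, each with its own proof and its own range of $\epsilon$. We give one short, self-contained proof of both results. It rests on two observations: the two approaches are the same problem at two values of one parameter, and the approximation follows from a scalar inequality that needs no restriction on the leakage. The proof also gives an explicit error bound of order $\epsilon^3$, valid for every $\epsilon>0$. Finally, we discuss max-lift and evaluate the bound in a numerical example.

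## I. Introduction

An agent holds useful data, modeled by a random variable (RV) $Y$, which is correlated with a private RV $X$. From $Y$ alone, the agent produces disclosed data $U$. The aim is to make $I(U;Y)$ large while keeping every ratio $P_{X|U}(x|u)/P_X(x)$ in $[e^{-\epsilon},e^{\epsilon}]$.

Work related to this problem and to our proof includes [1]–[8].

In [4] and [5], the KL divergence between nearby distributions is replaced by a weighted squared Euclidean distance. In [2], this method reduces privacy design under a point-wise $\chi^2$ constraint to a singular value problem. In [6], optimal mechanisms under LIP are studied without approximation. In [1], the method of [2] is applied to LIP in two ways, first after strengthening the constraint and then directly. The outcomes are [1, Theorem 1] and [1, Theorem 2], which are the results proved here.

Quantitative forms of the Euclidean approximation are also known. In [7], divergences are compared under bounded likelihood ratios. In [8], mutual information is placed between multiples of a quadratic form under local differential privacy. The closest estimate to ours is [3, Eq. (1)], which bounds the difference between mutual information and half the $\chi^2$-information when all relative perturbations are smaller than one in magnitude.

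In the present work, we observe that the strengthened constraint of [1] is exactly LIP with leakage $\log(1+\epsilon)$, so only one problem has to be studied. We then compare that problem with its quadratic version by an inequality that holds for all likelihood ratios. This removes the leakage thresholds from the proof. The matrix $W$ and its properties come from [2], [3], and the binary design comes from [1]. We prove everything that we use.

## II. System Model and Problem Formulation

The RVs $X$ and $Y$ each take $\mathcal K\ge2$ values, and their distribution vectors $P_X$ and $P_Y$ have positive entries. The leakage matrix $P_{X|Y}$ is column stochastic and invertible, and $\alpha_{yx}$ denotes the entries of its inverse. The alphabet of $U$ is finite but of arbitrary size, and letters of zero probability are discarded.

We write $[v]$ for the diagonal matrix with diagonal $v$, and $\|\cdot\|$ for the Euclidean norm. Square roots, absolute values and inequalities of vectors are taken entrywise. Logarithms are natural, and $0\log0=0$.

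For $\epsilon>0$, the privacy problem is

$$
G_2\triangleq\sup\Big\{I(U;Y):\ X-Y-U,\ \ \Big|\log\frac{P_{X|U}(x|u)}{P_X(x)}\Big|\le\epsilon\ \ \forall x,u\Big\},\tag{1}
$$

where the supremum is over mechanisms $P_{U|Y}$. The subscript refers to the second, direct approach of [1].

## III. Preliminaries and Background

In this section, we recall the quantities of [1] and the statements to be proved. Let

$$
W\triangleq[\sqrt{P_Y}]^{-1}P_{X|Y}^{-1}[\sqrt{P_X}],
$$

and let $\sigma_{\max}$ be its largest singular value.

**Proposition 1** ([2, Appendix C], [3, Lemma 2]). *We have $W^T\sqrt{P_Y}=\sqrt{P_X}$, and $\sigma_{\max}$ has a unit right singular vector $L^*\perp\sqrt{P_X}$.*

*Proof.* The identities $P_{X|Y}P_Y=P_X$ and $\mathbf 1^TP_{X|Y}=\mathbf 1^T$ give $W\sqrt{P_X}=\sqrt{P_Y}$ and $W^T\sqrt{P_Y}=\sqrt{P_X}$. Thus $\sqrt{P_X}$ is an eigenvector of $W^TW$ with eigenvalue $1$. If $\sigma_{\max}>1$, every right singular vector for $\sigma_{\max}$ is therefore orthogonal to it.

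For the remaining case, note that $W^{-1}$ maps $[\sqrt{P_Y}]f$ to $[\sqrt{P_X}]g$, where $g(x)=\mathbb E[f(Y)|X=x]$. By Jensen's inequality, all singular values of $W$ are at least $1$. So if $\sigma_{\max}=1$, then $W^TW=I$ and any unit vector orthogonal to $\sqrt{P_X}$ will do. ∎

We fix any such $L^*$. Given a mechanism, define $L_u$ by $P_{X|U=u}=P_X+\epsilon[\sqrt{P_X}]L_u$. Each posterior sums to one and the posteriors average to $P_X$, so

$$
L_u\perp\sqrt{P_X}\quad\forall u,\qquad \sum_uP_U(u)L_u=0.\tag{2}
$$

The first and second approaches of [1] impose, respectively, for all $u$,

$$
-\frac{\sqrt{P_X}}{1+\epsilon}\le L_u\le\sqrt{P_X},\tag{3}
$$

$$
\frac{e^{-\epsilon}-1}{\epsilon}\sqrt{P_X}\le L_u\le\frac{e^{\epsilon}-1}{\epsilon}\sqrt{P_X}.\tag{4}
$$

Condition (4) is the LIP constraint in (1). Let $G_1$ be the supremum of $I(U;Y)$ over mechanisms satisfying (3). Let $P_1$ be the supremum of

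$$
\frac12\epsilon^2\sum_uP_U(u)\|WL_u\|^2\tag{5}
$$

over all pairs $(P_U,\{L_u\})$ satisfying (2) and (3), whether or not they come from a mechanism. Define $P_2$ in the same way, with (4) in place of (3).

Let $\gamma_1,\gamma_2,\gamma_{\max}$ be the smallest numbers in $[1,\infty)$ for which $L^*/\gamma_1$, $-L^*/\gamma_2$ and $\pm L^*/\gamma_{\max}$ satisfy (3). Let $\lambda_1,\lambda_2,\lambda'$ be the largest positive numbers for which $\lambda_1L^*$, $-\lambda_2L^*$ and $\pm\lambda'L^*$ satisfy (4). These exist because both boxes are compact and contain the origin in their interior. Finally, let

$$
c_1\triangleq\frac{\min_yP_Y(y)}{\max_y\sum_x|\alpha_{yx}|P_X(x)},\qquad c_2\triangleq\sigma_{\min}(P_{X|Y})\min_yP_Y(y),\qquad c_i'\triangleq\log(1+c_i).
$$

Write $\cong$ for equality up to $o(\epsilon^2)$ as $\epsilon\to0$. For $\epsilon<\max\{c_1,c_2\}$, [1, Theorem 1] states that $G_2\ge G_1\cong P_1$ and

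$$
P_1\ge\frac{\epsilon^2\sigma_{\max}^2}{2\gamma_1\gamma_2}\ge\frac{\epsilon^2\sigma_{\max}^2}{2\gamma_{\max}^2}.\tag{6}
$$

For $\epsilon<\max\{c_1',c_2'\}$, [1, Theorem 2] states that $G_2\cong P_2\ge P_1$ and

$$
P_2\ge\frac{\epsilon^2\sigma_{\max}^2}{2}\max\Big\{\frac1{\gamma_1\gamma_2},\lambda_1\lambda_2\Big\}\ge\frac{\epsilon^2\sigma_{\max}^2}{2}\max\Big\{\frac1{\gamma_{\max}^2},(\lambda')^2\Big\}.\tag{7}
$$

## IV. Main Results

In this part, we first merge the two approaches. We then approximate the resulting problem and derive the lower bounds.

### A. One Problem for Both Approaches

We work with $Z_u=\epsilon L_u$. For $\delta>0$, call a pair $(P_U,\{Z_u\})$ *$\delta$-admissible* if the vectors $Z_u$ satisfy (2) and

$$
-\frac{\delta}{1+\delta}\sqrt{P_X}\le Z_u\le\delta\sqrt{P_X}\quad\forall u.\tag{8}
$$

Let $Q(\delta)$ be the supremum of $\frac12\sum_uP_U(u)\|WZ_u\|^2$ over these pairs. Let $G(\delta)$ be the supremum of $I(U;Y)$ over mechanisms whose pair is $\delta$-admissible.

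**Lemma 1.** *Let $\delta_1\triangleq\epsilon$ and $\delta_2\triangleq e^\epsilon-1$. Then $G_i=G(\delta_i)$ and $P_i=Q(\delta_i)$ for $i=1,2$. Moreover, $G_2\ge G_1$ and $P_2\ge P_1$.*

*Proof.* Multiplying (3) and (4) by $\epsilon$ gives (8) with $\delta=\delta_1$ and $\delta=\delta_2$, respectively. The box (8) grows with $\delta$, and $\delta_2\ge\delta_1$. ∎

### B. Approximation of (1)

Let $\varphi(t)\triangleq(1+t)\log(1+t)-t$.

**Lemma 2.** *For all $t\ge-1$, we have $|\varphi(t)-t^2/2|\le|t|^3/2$.*

*Proof.* We have $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)-1=-t/(1+t)$. For $t>-1$, Taylor's formula gives

$$
\varphi(t)-\frac{t^2}{2}=-t^3\int_0^1 s\,\frac{1-s}{1+st}\,ds.
$$

The fraction lies in $[0,1]$, so the integral lies in $[0,\frac12]$. The case $t=-1$ follows by continuity. ∎

In the next result, we use the constant

$$
\kappa\triangleq\max_y\frac{\sum_x|\alpha_{yx}|P_X(x)}{P_Y(y)}.
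$$

**Proposition 2.** *For every $\delta>0$,*

$$
|G(\delta)-Q(\delta)|\le\kappa\delta\,Q(\delta)\le\tfrac12(\kappa\delta)^3.
$$

*Proof.* For a $\delta$-admissible pair, set

$$
t(u,y)\triangleq\frac{(WZ_u)(y)}{\sqrt{P_Y(y)}}=\frac{\sum_x\alpha_{yx}\sqrt{P_X(x)}\,Z_u(x)}{P_Y(y)},
$$

and let $\mathbb E_0$ denote expectation under $P_U\times P_Y$. The quadratic objective equals $\frac12\mathbb E_0t^2$. Since $|Z_u|\le\delta\sqrt{P_X}$, we have $|t|\le\kappa\delta$, and hence $Q(\delta)\le\frac12(\kappa\delta)^2$.

Under the Markov chain, $P_{Y|U=u}=P_{X|Y}^{-1}P_{X|U=u}$. A mechanism therefore produces the given pair if and only if

$$
P_{UY}(u,y)=P_U(u)P_Y(y)\big(1+t(u,y)\big).\tag{9}
$$

The right side of (9) has marginals $P_U$ and $P_Y$, because (2) and Proposition 1 give

$$
\sum_uP_U(u)t(u,y)=0,\qquad\sum_yP_Y(y)t(u,y)=\sqrt{P_Y}^{\,T}WZ_u=\sqrt{P_X}^{\,T}Z_u=0.
$$

In particular, $\mathbb E_0t=0$. So whenever the pair comes from a mechanism, $I(U;Y)=\mathbb E_0\varphi(t)$, and Lemma 2 yields

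$$
(1-\kappa\delta)\,\tfrac12\mathbb E_0t^2\le I(U;Y)\le(1+\kappa\delta)\,\tfrac12\mathbb E_0t^2.\tag{10}
$$

The right inequality gives $G(\delta)\le(1+\kappa\delta)Q(\delta)$.

If $\kappa\delta\le1$, the right side of (9) is nonnegative, so every $\delta$-admissible pair comes from a mechanism. The left inequality in (10) then gives $G(\delta)\ge(1-\kappa\delta)Q(\delta)$. If $\kappa\delta>1$, the same bound holds because $G(\delta)\ge0$. ∎

### C. Lower Bounds and the Main Theorem

The next lemma is the binary design of [1].

**Lemma 3.** *Let $a,b>0$. If $aL^*$ and $-bL^*$ satisfy (3), then $P_1\ge\frac12\epsilon^2\sigma_{\max}^2ab$. If they satisfy (4), the same bound holds for $P_2$.*

*Proof.* Give $aL^*$ probability $b/(a+b)$ and $-bL^*$ probability $a/(a+b)$. The mean is zero and $L^*\perp\sqrt{P_X}$, so (2) holds. The value of (5) is

$$
\frac12\epsilon^2\sigma_{\max}^2\,\frac{ba^2+ab^2}{a+b}=\frac12\epsilon^2\sigma_{\max}^2ab.\qquad∎
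$$

Combining these results gives the main theorem.

**Theorem 1.** *For every $\epsilon>0$, we have $G_2\ge G_1$ and $P_2\ge P_1$, the bounds (6) and (7) hold, and*

$$
|G_i-P_i|\le\kappa\delta_iP_i\le\tfrac12(\kappa\delta_i)^3,\qquad i=1,2,\tag{11}
$$

*where $\delta_1=\epsilon$ and $\delta_2=e^\epsilon-1$. In particular, $G_i=P_i+O(\epsilon^3)$, and Theorems 1 and 2 of [1] follow.*

*Proof.* Lemma 1 gives the two orderings, and together with Proposition 2 it gives (11). Apply Lemma 3 with $(a,b)=(1/\gamma_1,1/\gamma_2)$ and with $(a,b)=(\lambda_1,\lambda_2)$. Since $P_2\ge P_1$, this gives the first inequalities in (6) and (7). The second inequalities hold because $\gamma_{\max}\ge\gamma_1,\gamma_2$ and $\lambda'\le\lambda_1,\lambda_2$ by definition. ∎

**Remark 1.** The relative error bound $\kappa\delta_i$ is less than one throughout the ranges considered in [1]. Indeed, both ranges read $\delta_i<\max\{c_1,c_2\}$. We have $c_1\le1/\kappa$ by definition, and $c_2\le c_1$ because $|\alpha_{yx}|\le1/\sigma_{\min}(P_{X|Y})$. In these ranges, the designs of Lemma 3 are therefore realized by $P_{U|Y}(u|y)=P_U(u)(1+t(u,y))$. When $\kappa\delta_i\ge1$, only the upper bound on $G_i$ in (11) is informative.

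## V. Discussion

The proof of Theorem 1 is complete and does not depend on this section.

### A. Comparison with Earlier Arguments

In [1], the constraint (3) is derived from two inequalities for the logarithm. The expansion of mutual information and the binary design are then carried out once for each approach. Each expansion is accompanied by two estimates that keep its argument inside the interval of convergence, and these produce $c_1,c_2,c_1',c_2'$.

Here, Lemma 1 removes the logarithmic inequalities and the duplication. Lemma 2 has no convergence condition, so the four threshold estimates give way to the single bound $|t|\le\kappa\delta$. Equations (9) and (10) also settle two points that are implicit in [1] and are needed to pass to suprema. For small leakage, every feasible pair of the quadratic program is realized by a mechanism. The remainder is also uniform over all mechanisms and output alphabets.

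With $r=\max|t|$, the estimate [3, Eq. (1)] bounds $|I(U;Y)-\frac12\mathbb E_0t^2|$ by $\frac{r}{6(1-r)^2}\mathbb E_0t^2$, whereas Lemma 2 gives $\frac r2\mathbb E_0t^2$. The former has the better constant for small $r$, but it requires $r<1$ and diverges as $r\to1$. Lemma 2 is itself an elementary Taylor estimate, for which we claim no novelty.

### B. Upper Bounds and Binary Alphabets

Lemmas 2 and 3 of [1] also contain upper bounds and exact values for $\mathcal K=2$. These follow from the variance bound of Bhatia and Davis [9]. If $R\in[-b,a]$ has mean zero, then $\mathbb E[(a-R)(R+b)]\ge0$, that is, $\mathbb ER^2\le ab$. Applying this to each coordinate of $Z_U$ in (8) and summing gives

$$
Q(\delta)\le\frac12\sigma_{\max}^2\,\mathbb E\|Z_U\|^2\le\frac{\sigma_{\max}^2\delta^2}{2(1+\delta)}.
$$

This improves the upper bounds $\frac12\sigma_{\max}^2\delta_i^2$ of [1] by the factor $1+\delta_i$.

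For $\mathcal K=2$, (2) forces $L_U=RL^*$ with $\mathbb ER=0$. Under (4), we have $R\in[-\lambda_2,\lambda_1]$. The box (3) lies in the unit ball, so under (3) we have $R\in[-1/\gamma_2,1/\gamma_1]$. Hence the designs in the proof of Theorem 1 attain $P_1$ and $P_2$.

### C. Extension to Max-lift

The max-lift problem is obtained by deleting the left inequalities in (3), (4) and (8). The factors $\lambda_1,\lambda_2$ remain finite, since $L^*$ has entries of both signs. Lemmas 1 and 3 are unchanged.

In Proposition 2, the box was used only to bound $|Z_u|$. Orthogonality now gives

$$
\sqrt{P_X(x)}Z_u(x)=-\sum_{x'\ne x}\sqrt{P_X(x')}Z_u(x')\ge-\delta,
$$

so $|Z_u|\le\delta\sqrt{P_X}/\min_xP_X(x)$. Theorem 1 therefore holds for max-lift with $\kappa$ replaced by $\kappa/\min_xP_X(x)$. This proves [1, Theorem 3].

**Remark 2.** The upper bounds $\frac12\sigma_{\max}^2\delta_i^2$ stated for max-lift in [1, Lemmas 4 and 5] are not part of that theorem, and they can fail for $\mathcal K\ge3$. Let $X$ and $U$ be uniform on $\mathcal K$ letters, and let $Z_u=\delta(\sqrt{P_X}-\sqrt{\mathcal K}\,e_u)$, where $e_u$ is the $u$-th standard basis vector. This pair is feasible for the max-lift quadratic program, and its objective is at least $\frac12(\mathcal K-1)\delta^2$. This exceeds $\frac12\sigma_{\max}^2\delta^2$ when $P_{X|Y}$ is close to the identity.

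## VI. Numerical Example

We evaluate (11) on the example used in [1] and [2].

**Example 1.** Let

$$
P_{X|Y}=\begin{bmatrix}1/4&2/5\\3/4&3/5\end{bmatrix},\qquad P_Y=\begin{bmatrix}1/4\\3/4\end{bmatrix}.
$$

Then

$$
P_X=\frac1{80}\begin{bmatrix}29\\51\end{bmatrix},\qquad P_{X|Y}^{-1}=\begin{bmatrix}-4&8/3\\5&-5/3\end{bmatrix},\qquad L^*=\frac1{\sqrt{80}}\begin{bmatrix}\sqrt{51}\\-\sqrt{29}\end{bmatrix},
$$

with $\sigma_{\max}^2=493/9$ and $\kappa=12.6$. For $\delta\le22/29$, the first coordinate of (8) is the binding one along both $L^*$ and $-L^*$. By Section V-B,

$$
Q(\delta)=\frac12\cdot\frac{493}{9}\cdot\frac{29}{51}\cdot\frac{\delta^2}{1+\delta}=\frac{841}{54}\cdot\frac{\delta^2}{1+\delta}.
$$

Setting $\delta=\epsilon$ and $\delta=e^\epsilon-1$ recovers, up to rounding, the values of $P_1$ and $P_2$ computed separately in [1]. For $\epsilon=0.01$, we get $P_2\approx1.557\times10^{-3}$, and (11) certifies that $1.36\times10^{-3}\le G_2\le1.76\times10^{-3}$ nats.

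## VII. Conclusion

The two approaches of [1] are instances of one LIP problem. One scalar inequality compares this problem with its quadratic version, and one binary design gives all the singular value lower bounds. The resulting proof recovers the theorems of [1] on LIP and max-lift for invertible leakage matrices, needs no leakage thresholds, and makes the approximation error explicit.
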